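\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newenvironment{claimproof}{\par\noindent\emph{Proof.}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Scheduling jobs that change over time at their own rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study preemptive scheduling of jobs that heat up while they are processed, cool down otherwise, and may not overheat. Lambers, Pendavingh, Spieksma and Swennenhuis proved that the sum of completion times can be minimized in polynomial time if all jobs start cold and share one heating rate, one cooling rate and one threshold. They asked what happens when jobs have their own rates, thresholds, initial temperatures or weights. We answer these four questions. We characterize the attainable vectors of completion times, and use this to extend their theorem to all instances whose job data are agreeably ordered. For arbitrary job data and any number of machines, we give an efficient polynomial-time approximation scheme. Unless P${}={}$NP, there is no fully polynomial scheme: on one machine, individual heating rates, cooling rates, thresholds or weights each make the problem strongly NP-hard. Individual initial temperatures make it NP-hard. Our results also show that minimizing the sum of completion times of malleable jobs with linear speedup is strongly NP-hard, and they improve the approximation ratio for that problem from $3/2+\eps$ to $1+\eps$.
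\end{abstract}

\section{Introduction}

In most scheduling models, a job can be processed whenever a machine is free. Lambers et al.~\cite{LPSS} introduced a model in which this depends on the history of the job. Every job has a temperature, which increases linearly during processing and decreases linearly, but not below zero, at other times. The temperature has to stay at or below a threshold, and jobs may be preempted as often as desired.

Their main theorem concerns jobs that differ in their processing times only. It states that the sum of completion times is then minimized by a schedule that completes shorter jobs first, so that a single linear program yields an optimum. In this paper, jobs may differ in every parameter, and the objective is the weighted sum of completion times. We enlarge the class of instances that can be solved exactly, we approximate all instances to any desired accuracy, and we prove that the general problem is strongly NP-hard.

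\subsection{Motivation}

The model originates in the laser treatment of locations on a piece of material (Pham et al.~\cite{Pham}), and it also describes buffers that are filled by one machine and drain at a constant rate~\cite{LPSS}. Neither setting needs to be uniform. Locations may consist of different materials, and buffers may differ in size and outflow. Moreover, initial temperatures appear as soon as a schedule is revised during its execution. Four of the five open questions in~\cite{LPSS} ask about such differences between jobs.

\subsection{Related Literature}

We discuss three lines of work, and indicate which ideas we take from them.

First, temperature constraints have been studied for microprocessors, see for instance Chrobak et al.~\cite{Chrobak}. There the temperature belongs to the machine. For temperatures that belong to jobs, the only result on job-dependent rates that we know of is the formula for the minimum makespan in~\cite{LPSS}. We will use that a temperature constraint is a token bucket constraint, as in the network calculus of Cruz~\cite{Cruz}.

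Second, when the thresholds tend to zero, each job can only be processed at a bounded rate. This is the model of malleable jobs with linear speedup and bounded parallelism. Beaumont et al.~\cite{Beaumont} give a $2$-approximation for the weighted sum of completion times. Damerius et al.~\cite{Damerius} give a $(3/2+\eps)$-approximation for unit weights, and note that it is unknown whether this case can be solved efficiently. Our structural theorem has precedents in that model. Sadykov~\cite{Sadykov} shows that the rate of a job need never decrease before it completes, and deadlines can be tested by water-filling~\cite{Beaumont}; see also Wu and Loiseau~\cite{Wu}. The difference in our setting is that a job may exceed its sustainable rate for a while, by an amount that depends on its past.

Finally, approximation schemes for the weighted sum of completion times are known for classical machine models, see Afrati et al.~\cite{Afrati} and Epstein and Levin~\cite{Epstein}. We use geometric rounding and shifting as they do. Splitting an instance according to the completion times in a rough solution is an idea that we take from Sitters and Yang~\cite{Sitters}, and we round a basic solution of a linear program in the manner of Lenstra et al.~\cite{LST}.

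\section{Problem Statement}

There are $m$ identical machines and a set $J=\{1,\dots,n\}$ of jobs. Job $j$ has a processing time $p_j>0$, a weight $w_j>0$, a cooling rate $\alpha_j<0$, a heating rate $\beta_j>0$, a threshold $\theta_j>0$ and an initial temperature $\tau_j\in[0,\theta_j]$. All data are rational, and $m$ is part of the input. We write $x^+:=\max\{x,0\}$.

As in~\cite{LPSS}, we allow fractional loads. A \emph{schedule} consists of a load function $S_j:\R_+\to[0,1]$ for each job, piecewise constant with finitely many pieces, such that $\sum_j S_j(t)\le m$ for all $t$. The work done on $j$ by time $t$ is $W_j(t):=\int_0^t S_j(s)\,ds$. It must reach $p_j$, and the first time it does so is the completion time $C_j$. The temperature $T_j$ starts at $T_j(0)=\tau_j$ and changes at rate
\[
\alpha_j(1-S_j(t))+\beta_jS_j(t),
\]
except that it stays at $0$ when it is $0$ and this rate is negative. A schedule is \emph{feasible} if $T_j(t)\le\theta_j$ for all $j$ and $t$. It is \emph{normal} if loads change only at completion times, and \emph{natural} if all loads are $0$ or $1$.

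Problem $Qm^{wsum}$ asks for a feasible schedule minimizing $\sum_j w_jC_j$. We denote the optimal value by $\OPT$. By Lemma~\ref{lem:natural} below, this is also the infimum over natural schedules. Problem $Qm^{sum}$ of~\cite{LPSS} is the case $\alpha_j=\alpha$, $\beta_j=\beta$, $\theta_j=1$, $\tau_j=0$, $w_j=1$.

We obtain the following results.
\begin{itemize}
\item We describe the attainable vectors of completion times by $2n$ inequalities, and we turn any such vector into a normal schedule in $O(n^2)$ operations (Section~\ref{sec:prep}).
\item We solve $Qm^{wsum}$ in polynomial time on a class of instances that properly contains $Qm^{sum}$ (Section~\ref{sec:exact}).
\item We compute a $(1+\eps)$-approximation for every instance of $Qm^{wsum}$, in time $2^{O(\eps^{-9})}$ times a fixed polynomial in the input size (Section~\ref{sec:scheme}).
\item We prove that $Q1^{sum}$ becomes NP-hard when any one of its five common parameters is made job-dependent, and strongly NP-hard for four of them (Section~\ref{sec:hard}).
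\end{itemize}

\subsection{An example}\label{sec:example}

Take one machine and two jobs of weight $1$ that start cold, with $\alpha_j=-\frac13$ and $\beta_j=1$. Let $p_1=2$, $\theta_1=1$ and $p_2=3$, $\theta_2=3$. Job~1 has to cool for at least three time units before it completes, so $C_1\ge5$. Completing the shorter job first therefore costs at least $10$.

Instead, give the jobs loads $\frac14$ and $\frac34$ until time $4$. Job~2 then completes at temperature $\frac83$, while job~1 is half done and still at temperature $0$. It can run at full load until it completes at time $5$. The sum of completion times is $9$. So the ordering theorem of~\cite{LPSS} fails as soon as thresholds differ.

\section{Preparatory Insights}\label{sec:prep}

In this section we eliminate first the temperatures and then the load functions, leaving a problem in the completion times only. Put
\[
\rho_j:=\frac{-\alpha_j}{\beta_j-\alpha_j},\qquad
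b_j:=\frac{\theta_j}{\beta_j-\alpha_j},\qquad
c_j:=\frac{\theta_j-\tau_j}{\beta_j-\alpha_j}.
\]
Here $\rho_j$ is the load at which the temperature of $j$ stays constant.

\begin{lemma}\label{lem:bucket}
A schedule is feasible if and only if for all $j\in J$ and $0\le s\le t$,
\begin{align}
W_j(t)-W_j(s)&\le b_j+\rho_j(t-s),\label{eq:b}\\
W_j(t)&\le c_j+\rho_jt.\label{eq:c}
\end{align}
\end{lemma}
\begin{proof}
Let $U:=T_j/(\beta_j-\alpha_j)$. Then $U(0)=b_j-c_j$, and job $j$ does not overheat if and only if $U\le b_j$. As in \cite[Claim~1]{LPSS}, integrating the rate of change gives
\[
U(t)\ge U(s)+W_j(t)-W_j(s)-\rho_j(t-s),
\]
with equality if $U>0$ on $(s,t)$. Hence $0\le U\le b_j$ implies \eqref{eq:b} and \eqref{eq:c}. Conversely, given $t$, let $s$ be the last zero of $U$ in $[0,t]$, or $s=0$ if there is none. Then equality holds, and \eqref{eq:b}, respectively \eqref{eq:c}, gives $U(t)\le b_j$.
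\end{proof}

A \emph{bucket instance} is given by $m$ and by rationals $p_j,w_j>0$, $0<\rho_j\le1$ and $0\le c_j\le b_j$, with feasibility defined by \eqref{eq:b} and \eqref{eq:c}. Every instance of $Qm^{wsum}$ is a bucket instance. We call a bucket instance \emph{malleable} if $m=1$ and $b_j=c_j=0$ for all $j$. Feasibility then means $S_j\le\rho_j$, which is the model of~\cite{Damerius}.

For a job $j$ of a bucket instance, define
\[
q_j:=\max\Big\{p_j,\frac{p_j-c_j}{\rho_j}\Big\},\qquad
h_j(x):=\begin{cases}p_j&\text{if }x\le0,\\
\max\{0,\;p_j-x,\;p_j-b_j-\rho_jx\}&\text{if }x\ge0.\end{cases}
\]
We think of $h_j(x)$ as the work that has to be finished $x$ time units before $j$ completes. The function $h_j$ is continuous and nonincreasing, it is convex on $\R_+$, and it vanishes on $[q_j,\infty)$.

\begin{observation}\label{obs:points}
Let $I\subseteq J$, and let $C_j\ge q_j$ for all $j\in I$. If $\sum_{j\in I}h_j(C_j-t)\le\mu t$ holds for all $t\in\{C_j:j\in I\}$, where $\mu\ge 0$, then it holds for all $t\ge0$.
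\end{observation}

Indeed, the sum is $0$ at $t=0$, it is convex between consecutive points of $\{0\}\cup\{C_j:j\in I\}$, and it is constant after the last of them.

We call $C\in\R^n$ \emph{attainable} if it is the vector of completion times of a feasible schedule.

\begin{theorem}\label{thm:char}
In a bucket instance, a vector $C$ is attainable if and only if
\begin{equation}\label{eq:char}
C_i\ge q_i\quad\text{and}\quad\sum_{j\in J}h_j(C_j-C_i)\le mC_i\qquad\text{for all }i\in J.
\end{equation}
In that case, a feasible normal schedule with completion times $C$ can be computed in $O(n^2)$ arithmetic operations.
\end{theorem}

\begin{proof}
In a feasible schedule, $S_j\le1$ and \eqref{eq:c} give $C_j\ge q_j$. Likewise, $S_j\le1$ and \eqref{eq:b} give $W_j(t)\ge h_j(C_j-t)$. As $\sum_jW_j(t)\le mt$, condition \eqref{eq:char} follows.

Now assume \eqref{eq:char}, and number the jobs so that $0=:C_0<C_1\le\dots\le C_n$. Let $d_j(t):=h_j(C_j-t)$. This function is nondecreasing, it is convex on $[0,C_j]$, and $d_j(0)=0$. Let $D_j:=d_1+\dots+d_j$, and let $F_j$ be the least concave function on $\R_+$ with $F_j\ge D_j$. In particular $F_0=D_0=0$.

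Since $D_j$ is convex between consecutive points of $C_0,\dots,C_j$, the graph of $F_j$ is the upper convex hull of the points $(C_i,D_j(C_i))$, $0\le i\le j$, continued horizontally. Thus the breakpoints of $F_j$ are among $C_1,\dots,C_j$, and $F_j$ agrees with $D_j$ at $0$, at its breakpoints, and on $[C_j,\infty)$. We will show that
\[
W_j:=F_j-F_{j-1}\qquad(j\in J)
\]
are the work functions of the desired schedule. Note that $W_j(0)=0$, and $W_j(t)=p_j$ for $t\ge C_j$.

\begin{claim}\label{cl:above}
$W_j\ge d_j$.
\end{claim}
\begin{claimproof}
For $t\ge C_{j-1}$ we have $F_{j-1}(t)+d_j(t)=D_j(t)\le F_j(t)$. Next, cut $[0,C_{j-1}]$ at the breakpoints of $F_{j-1}$. On each piece, $F_{j-1}+d_j$ is convex, and at both ends of the piece it equals $D_j\le F_j$. Since $F_j$ is concave, $F_{j-1}+d_j\le F_j$ on the whole piece.
\end{claimproof}

\begin{claim}\label{cl:convex}
$W_j$ is convex on $[0,C_j]$.
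\end{claim}
\begin{claimproof}
The function $W_j$ is piecewise linear, so it suffices to compare its one-sided slopes at each $t\in(0,C_j)$. If $t$ is not a breakpoint of $F_j$, then near $t$ the function $W_j$ is linear minus concave, and hence convex. If $t$ is a breakpoint of $F_j$, then $F_j(t)=D_j(t)\le F_{j-1}(t)+d_j(t)$. By Claim~\ref{cl:above}, $W_j$ then touches $d_j$ from above at $t$, so that
$W_j'(t^-)\le d_j'(t^-)\le d_j'(t^+)\le W_j'(t^+)$.
\end{claimproof}

Being convex and nonnegative on $[0,C_j]$ with $W_j(0)=0$, the function $W_j$ is nondecreasing. Convexity also gives, for $t\le C_j$,
\[
W_j(t)\le\frac{t}{C_j}\,p_j\le\frac{t}{C_j}(c_j+\rho_jC_j)\le c_j+\rho_jt.
\]
So $j$ completes exactly at $C_j$, and \eqref{eq:c} holds. For $0\le s\le t\le C_j$ and $x:=t-s$, the two claims give
\[
W_j(t)-W_j(s)\le W_j(C_j)-W_j(C_j-x)\le p_j-h_j(x)\le\min\{x,\;b_j+\rho_jx\}.
\]
As $W_j$ is constant after $C_j$, this proves both $S_j:=W_j'\le1$ and \eqref{eq:b}.

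By Observation~\ref{obs:points}, $D_n(t)\le mt$ for all $t$, and hence $F_n(t)\le mt$. Since $F_n=\sum_jW_j$ is concave and $F_n(0)=0$, the total load $F_n'$ never exceeds $m$. The schedule is therefore feasible, and it is normal by construction. To compute it, we tabulate the $O(n^2)$ values $D_j(C_i)$ and find $n$ upper hulls of sorted points, each in $O(n)$ operations.
\end{proof}

In particular, the set of attainable vectors is closed, so $\OPT$ is attained. The next lemma carries the time-slicing argument of \cite[Theorem~1]{LPSS} over to our setting. It uses the wrap-around rule of McNaughton~\cite{McN}: amounts of work that are each at most $x$, and together at most $mx$, can be scheduled preemptively on $m$ machines in an interval of length $x$.

\begin{lemma}\label{lem:natural}
Let $C$ be attainable in an instance of $Qm^{wsum}$, and let $\gamma>1$ and $\eta>0$. Some feasible natural schedule completes each job $j$ by time $\gamma C_j+\eta$.
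\end{lemma}
\begin{proof}
Take a normal schedule for $C$, and replace $W_j(t)$ by $W_j((t-\eta)^+/\gamma)$. The work on $j$ in an interval of length $x$ is now at most $\min\{x,b_j+\rho_jx/\gamma\}$. Distinguishing $x\le b_j/2$ from $x>b_j/2$, we see that \eqref{eq:b} holds with slack at least $\kappa_j:=\rho_jb_j(1-1/\gamma)/2>0$. For $t\ge\eta$, inequality \eqref{eq:c} holds with slack at least $\rho_j\eta$.

Cut the time between $\eta$ and the last completion into pieces with constant loads and of length at most $\nu:=\min_j\min\{\kappa_j/2,\rho_j\eta\}$, and apply the wrap-around rule in each piece. The work functions change by at most $\nu$, and they do not change at the ends of the pieces. So the result is feasible and no job completes later.
\end{proof}

\subsection{The example continued}

In the instance of Section~\ref{sec:example} we have $q_1=5$ and $h_1(x)=\max\{0,2-x,(5-x)/4\}$ for $x\ge0$. If $C_2\le C_1$, then \eqref{eq:char} for $i=2$ implies $3+(5-C_1+C_2)/4\le C_2$, that is, $C_1+3C_2\ge17$. Adding $2C_1\ge10$ gives $C_1+C_2\ge9$. So the schedule we found is optimal.

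\section{Solving agreeable instances}\label{sec:exact}

For an instance of $Qm^{wsum}$, let
\[
e_j:=\max\Big\{p_j,\frac{p_j-b_j}{\rho_j}\Big\},\qquad f_j:=\frac{\theta_j}{\beta_j}=\frac{b_j}{1-\rho_j}.
\]
By Theorem~\ref{thm:char}, $q_j$ is the time that job $j$ needs on its own, and $e_j$ is the time it would need if it started cold. A cold job can run at full load for $f_j$ time units. We call the instance \emph{agreeable} if the jobs can be numbered so that $w_j$ is nonincreasing in $j$, while $q_j$, $e_j$, $f_j$ and $\rho_j$ are nondecreasing. Such a numbering can be found by sorting.

Every instance of $Qm^{sum}$ is agreeable. So is every instance with common rates and thresholds in which $p_j$ and $\tau_j$ are nondecreasing and $w_j$ is nonincreasing. The following theorem thus contains the main theorem of~\cite{LPSS}.

\begin{theorem}\label{thm:agree}
An agreeable instance has an optimal normal schedule with $C_1\le\dots\le C_n$, and such a schedule can be found in polynomial time.
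\end{theorem}
\begin{proof}
The slope of $h_j$ at $x>0$ is $-1$ if $x<\min\{f_j,e_j\}$, it is $-\rho_j$ if $f_j<x<e_j$, and it is $0$ if $x>e_j$. Hence $h_j-h_i$ is nonincreasing on $\R$ whenever $i<j$.

Let $C$ be attainable, with $i<j$ and $C_i>C_j$. Then for all $t$,
\[
h_i(C_j-t)+h_j(C_i-t)\le h_i(C_i-t)+h_j(C_j-t).
\]
Moreover $C_i>C_j\ge q_j\ge q_i$. So exchanging $C_i$ and $C_j$ preserves \eqref{eq:char}, and it does not increase the cost, as $w_i\ge w_j$. Finitely many such exchanges sort an optimal vector.

By Theorem~\ref{thm:char}, it remains to minimize $\sum_jw_jC_j$ subject to $C_1\le\dots\le C_n$ and
\[
C_i\ge q_i,\qquad\sum_{j\le i}p_j+\sum_{j>i}h_j(C_j-C_i)\le mC_i\qquad(i\in J).
\]
Here each term $h_j(C_j-C_i)$ is a maximum of three affine functions of $C$. With one auxiliary variable per term, we obtain a linear program of polynomial size.
\end{proof}

\section{Approximating the weighted sum of completion times}\label{sec:scheme}

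We now drop all assumptions on the job data.

\begin{theorem}\label{thm:scheme}
Given a bucket instance and $0<\eps<1$, a feasible normal schedule of cost at most $(1+\eps)\OPT$ can be computed in time $2^{O(\eps^{-9})}N^{O(1)}$, where $N$ is the input size. In particular, $Qm^{wsum}$ has an efficient polynomial-time approximation scheme.
\end{theorem}

We assume that $\eps=1/k$ for an integer $k\ge2$, and prove a ratio of $1+31\eps$, which suffices. In this section, a \emph{vector} on a set $I\subseteq J$ is a family $C=(C_j:j\in I)$ with $C_j\ge q_j$. Its cost is $w(C):=\sum_{j\in I}w_jC_j$, and its \emph{congestion} is
\[
L(C):=\sup_{t>0}\frac1{mt}\sum_{j\in I}h_j(C_j-t).
\]
By Theorem~\ref{thm:char} and Observation~\ref{obs:points}, a vector on $J$ is attainable if and only if its congestion is at most $1$.

\begin{observation}\label{obs:L}
Congestion has the following properties.
\begin{enumerate}
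\item[(a)] It does not increase when entries are raised or jobs are removed.
\item[(b)] $L(\gamma C)\le L(C)/\gamma$ for $\gamma\ge1$.
\item[(c)] The entrywise minimum of vectors $C,C'$ on the same set has congestion at most $L(C)+L(C')$. So does the union of vectors $C,C'$ on disjoint sets.
\item[(d)] A vector on a single job $j$ has congestion at most $p_j/(mC_j)$.
\end{enumerate}
\end{observation}

Properties (a) and (c) hold because $h_j$ is nonnegative and nonincreasing. For (b), note that $h_j(\gamma C_j-\gamma t)\le h_j(C_j-t)$. For (d), convexity gives $h_j(C_j-t)\le p_jt/C_j$.

We begin with a rough solution. It combines the two lower bounds that are used for malleable jobs in~\cite{Beaumont,Damerius}. Number the jobs by nondecreasing $p_j/w_j$, and put
\[
A_j:=q_j+\frac{p_1+\dots+p_j}{m}.
\]

\begin{lemma}\label{lem:A}
We have $L(A)\le1$ and $w(A)\le2\,\OPT$. Moreover, there is a vector $R$ on $J$ with
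\[
\eps A_j\le R_j\le A_j/\eps\ \ (j\in J),\qquad L(R)\le1+\eps,\qquad w(R)\le(1+2\eps)\OPT.
\]
\end{lemma}
\begin{proof}
If $h_j(A_j-t)>0$, then $A_j-t<q_j$, that is, $p_1+\dots+p_j<mt$. The jobs with this property have total processing time less than $mt$. Hence $L(A)\le1$.

Let $C^*$ be optimal. Then $\sum_jw_jq_j\le\OPT$. Further, process the jobs one by one in the order of $C^*$ on a single machine of speed $m$, ignoring all other constraints. Each job $j$ then completes by $C_j^*$. On such a machine our numbering is optimal, by Smith's rule~\cite{Smith}. So $\sum_jw_j(p_1+\dots+p_j)/m\le\OPT$, and $w(A)\le2\,\OPT$.

Finally, let $R_j:=\max\{\eps A_j,\min\{C_j^*,A_j/\eps\}\}$. By Observation~\ref{obs:L}, $L(R)\le L(C^*)+L(A/\eps)\le1+\eps$. Also $w(R)\le w(C^*)+\eps w(A)$.
\end{proof}

The algorithm knows $A$, whereas $R$ is only used in the analysis. From $L(A)\le1$ we get
\begin{equation}\label{eq:volume}
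\sum_{j:\,A_j\le t}p_j\le mt\qquad\text{for all }t\ge0.
\end{equation}

Let the \emph{level} of job $j$ be $\lfloor\log_kA_j\rfloor$. Divide the residues modulo $4k^2$ into $k^2$ blocks of four consecutive residues. We choose a block such that the set $J_0$ of jobs with a level in this block satisfies
\begin{equation}\label{eq:J0}
\sum_{j\in J_0}w_jA_j\le\eps^2w(A)\le2\eps^2\,\OPT.
\end{equation}
The other levels form runs of $4k^2-4$ consecutive integers. The jobs of one run, if there are any, form a \emph{group}. Let $J_1,J_2,\dots$ be the groups in increasing order of level. If the run of $J_g$ begins at level $a$, put $u_g:=k^{a-1}$ and $v_g:=k^{a+4k^2-3}$. Then
\begin{equation}\label{eq:sep}
u_g\le\eps A_j\le A_j/\eps\le v_g\quad(j\in J_g),\qquad v_{g'}\le\eps^2u_g\quad(g'<g).
\end{equation}
The key step is to handle a single group.

\begin{lemma}\label{lem:group}
For each $g\ge1$, one can compute in time $2^{O(k^9)}N^{O(1)}$ a vector on $J_g$ with entries at least $u_g$, congestion at most $1+2\eps$, and cost at most $(1+\eps)\sum_{j\in J_g}w_jR_j$.
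\end{lemma}

We first derive the theorem from this lemma.

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
For each $g\ge1$, take the vector from Lemma~\ref{lem:group} and add $\eps u_g$ to every entry. This multiplies its cost by at most $1+\eps$. Give each $j\in J_0$ the entry $A_j/\eps$. Let $C$ be the resulting vector on $J$.

Fix $t>0$. We bound the contribution of each part of $J$ to $\sum_jh_j(C_j-t)$. The set $J_0$ contributes at most $\eps mt$, by Observation~\ref{obs:L}(b). A group with $\eps u_g\ge t$ contributes nothing, since its jobs have $C_j-t\ge q_j$. If other groups exist, let $J_g$ be the last of them. It contributes at most $(1+2\eps)mt$. By \eqref{eq:sep}, all jobs in earlier groups have $A_j\le\eps^2u_g<\eps t$, so by \eqref{eq:volume} they contribute at most $\eps mt$ together.

Thus $L(C)\le1+4\eps$, and $(1+4\eps)C$ is attainable. By Lemma~\ref{lem:A} and \eqref{eq:J0}, its cost is at most
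\[
(1+4\eps)\big((1+\eps)^2(1+2\eps)+2\eps\big)\OPT\le(1+31\eps)\OPT.
\]
Theorem~\ref{thm:char} turns it into a schedule. There are at most $n$ groups, so the running time is as stated.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:group}]
Let $G:=\{u_g(1+\eps)^i:0\le i<K\}$, where $K$ is minimal with $\max G\ge v_g$. Then $K=O(k^3\log k)$. The \emph{options} of a job $j\in J_g$ are the elements of
\[
G_j:=\{t\in G:t\ge\max\{q_j,\eps A_j\}\}.
\]
Round each $R_j$, $j\in J_g$, up to the next element $\hat R_j$ of $G$. By Lemma~\ref{lem:A} and \eqref{eq:sep}, we have $\hat R_j\in G_j$, $\hat R_j\le(1+\eps)R_j$, and $L(\hat R)\le1+\eps$.

Call $j\in J_g$ \emph{large} if $p_j>\eps^2mA_j/K$, and \emph{small} otherwise. By \eqref{eq:volume}, the jobs of level $a$ have total processing time at most $mk^{a+1}$, and each large one has $p_j>mk^{a-2}/K$. So a level contains at most $k^3K$ large jobs, and $J_g$ contains at most $4k^5K$. We enumerate all choices of an option $C_j$ for each large job. There are at most $K^{4k^5K}=2^{O(k^9)}$ choices. For each choice we solve the following linear program, which has a variable $x_{jt}\ge0$ for every small job $j$ and every $t\in G_j$:
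\[
\begin{array}{lll}
\min&\displaystyle\sum_{j\text{ large}}w_jC_j+\sum_{j\text{ small}}\sum_{t\in G_j}w_j\,t\,x_{jt}\\[4mm]
&\displaystyle\sum_{t\in G_j}x_{jt}=1&j\text{ small},\\[4mm]
&\displaystyle\sum_{j\text{ large}}h_j(C_j-s)+\sum_{j\text{ small}}\sum_{t\in G_j}h_j(t-s)\,x_{jt}\le(1+\eps)ms\quad&s\in G.
\end{array}
\]
One of these programs has a solution that encodes $\hat R$. We keep a feasible program of least optimal value, which is thus at most $w(\hat R)$, and take a basic optimal solution $x$. Each small job $j$ receives the earliest $t$ with $x_{jt}>0$. This does not increase the cost.

The number of positive entries of $x$ is at most $K$ plus the number of small jobs. So at most $K$ small jobs have more than one positive entry. By Observation~\ref{obs:L}(d), each of these has congestion at most $p_j/(m\eps A_j)\le\eps/K$. All other jobs of $J_g$ together satisfy $\sum_jh_j(C_j-s)\le(1+\eps)ms$ for $s\in G$. Their entries lie in $G$, so their congestion is at most $1+\eps$ by Observation~\ref{obs:points}. The total is at most $1+2\eps$.
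\end{proof}

\section{Hardness}\label{sec:hard}

We now show that the polynomial-time result of~\cite{LPSS} needs each of its uniformity assumptions, unless P${}={}$NP. In the next theorem, rates and thresholds are common to all jobs, weights are $1$, and initial temperatures are $0$, except for the parameter that is named.

\begin{theorem}\label{thm:hard}
Problem $Q1^{wsum}$ is strongly NP-hard, and has no fully polynomial-time approximation scheme unless P${}={}$NP, in each of the following cases:
\begin{enumerate}
\item[(i)] job-dependent cooling rates, even with equal processing times;
\item[(ii)] job-dependent heating rates, even with equal processing times;
\item[(iii)] job-dependent thresholds, even with processing times in $\{1,2\}$;
\item[(iv)] job-dependent weights.
\end{enumerate}
With job-dependent initial temperatures, the problem is NP-hard.
\end{theorem}

We reduce from strongly NP-hard problems, with their numbers written in unary. We call a polynomial-time reduction \emph{separating} if it produces an instance and rationals $U,\Delta>0$ with two properties. First, $U$, $1/\Delta$, and all numerators and denominators in the instance are polynomially bounded. Second, $\OPT\le U$ for yes-instances and $\OPT\ge U+\Delta$ for no-instances. Such a reduction excludes a fully polynomial scheme unless P${}={}$NP. It also proves strong NP-hardness, since $[U,U+\Delta)$ contains a rational with polynomially bounded numerator and denominator.

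Most of the work lies in two reductions from \textsc{3-Partition}, which is strongly NP-complete~\cite{GJ}. In that problem we are given positive integers $B$ and $x_1,\dots,x_{3r}<B$ with $\sum_jx_j=rB$, and we ask whether the $x_j$ can be split into $r$ triples of sum $B$.

\begin{lemma}\label{lem:mall}
There is a separating reduction from \textsc{3-Partition} to malleable instances with unit weights, equal processing times, and all $\rho_j<1$.
\end{lemma}

\begin{lemma}\label{lem:thr}
There is a separating reduction from \textsc{3-Partition} to case (iii) of Theorem~\ref{thm:hard}.
\end{lemma}

Lemma~\ref{lem:mall} and Theorem~\ref{thm:scheme} together answer the question left open in~\cite{Damerius}.

\begin{corollary}
For malleable instances, minimizing $\sum_jC_j$ is strongly NP-hard even with equal processing times, and minimizing $\sum_jw_jC_j$ admits an efficient polynomial-time approximation scheme.
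\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Case (iii) is Lemma~\ref{lem:thr}. For cases (i), (ii) and (iv), we show that small values of $b_j$ hardly affect the optimum.

\begin{claim}\label{cl:small}
Let a malleable instance have optimum $\OPT_0$, and let $0<\eta<1$. If each $b_j=c_j$ is raised from $0$ to at most $\eta p_j$, then the new optimum lies in $[(1-\eta)\OPT_0,\OPT_0]$.
\end{claim}
\begin{claimproof}
The upper bound is clear. Let $C$ be attainable in the new instance, and let $q_j^0$ and $h_j^0$ refer to the malleable one. We have $C_j\ge(1-\eta)p_j/\rho_j=(1-\eta)q_j^0$. Moreover $(1-\eta)h_j^0(x/(1-\eta))\le h_j(x)$ for all $x$, because for $x\ge0$ the left side equals $((1-\eta)p_j-\rho_jx)^+$. So $C/(1-\eta)$ satisfies \eqref{eq:char} for the malleable instance.
\end{claimproof}

Consider a separating reduction to malleable instances with all $\rho_j<1$. Let $\eta:=\Delta/(2U+2\Delta)$ and $M:=\lceil1/(\eta\min_jp_j)\rceil$. Put $\theta_j=1$, $\tau_j=0$, and either
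\[
\beta_j=M,\quad\alpha_j=-\frac{M\rho_j}{1-\rho_j}
\qquad\text{or}\qquad
\alpha_j=-M,\quad\beta_j=\frac{M(1-\rho_j)}{\rho_j}.
\]
Both choices give the prescribed $\rho_j$, and $b_j=c_j\le1/M\le\eta p_j$. By Claim~\ref{cl:small}, we obtain a separating reduction with gap $\Delta/2$. Applied to Lemma~\ref{lem:mall}, the two choices prove (i) and (ii).

For (iv), we start from minimizing $\sum_jw_jC_j$ on $K\ge2$ ordinary identical machines, with integer processing times $x_j$ and integer weights. This is strongly NP-hard when $K$ is part of the input \cite[Problem SS13]{GJ}, and preemption does not change its optimum~\cite{McN}. By the wrap-around rule, the preemptive optimum equals that of the malleable instance with $\rho_j=1/K$ and $p_j=x_j/K$. The optimum is an integer, so this is a separating reduction with $\Delta=1$. As all $\rho_j$ are equal, the construction above yields common rates.

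For initial temperatures, we start from minimizing total tardiness on one machine, with integer processing times $p_j\ge1$ and integer due dates $\bar d_j\ge0$. This is NP-hard by Du and Leung~\cite{DuLeung}. Put $\rho:=1/(2+\max_j\bar d_j)$ and $\theta:=\max_jp_j$, and let
\[
\alpha_j=-\rho,\qquad\beta_j=1-\rho,\qquad\theta_j=\theta,\qquad\tau_j=\theta-p_j+\rho\bar d_j\in[0,\theta].
\]
Then $q_j=\max\{p_j,\bar d_j\}$, and $h_j(x)=(p_j-x)^+$ for $x\ge0$. For an order of the jobs, let $P_j$ be the total processing time up to and including $j$. By \eqref{eq:char}, an attainable vector satisfies $C_j\ge\max\{P_j,\bar d_j\}$ for its order of completion. Conversely, for any order, $\sum_jh_j(P_j-t)\le t$, since this sum is the work done by time $t$ when the jobs run consecutively. Hence the vector with entries $\max\{P_j,\bar d_j\}$ satisfies \eqref{eq:char}. It follows that $\OPT$ equals $\sum_j\bar d_j$ plus the minimum total tardiness.
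\end{proof}

The next proof refines the area bound of Eastman et al.~\cite{EEI}, which was applied to malleable jobs in~\cite{Damerius}. We show that this bound is nearly met only if the jobs can be split into triples that fill the machine exactly.

\begin{proof}[Proof of Lemma~\ref{lem:mall}]
Let $n:=3r$, $\lambda:=1/(48n^2B^2)$ and $z_j:=x_j-B/3$. By tripling all numbers beforehand, we may assume that the $z_j$ are integers. They satisfy $|z_j|\le B$ and $\sum_jz_j=0$. Job $j$ has
\[
p_j=\tfrac13,\qquad\rho_j=\tfrac13(1+\lambda z_j),\qquad\text{and hence}\quad q_j=\frac1{1+\lambda z_j}.
\]
For $I\subseteq J$, put $\delta(I):=3-\sum_{j\in I}(1+\lambda z_j)$. Since $\lambda nB\le\frac12$, we have $\delta(I)=0$ if and only if $I$ is a triple with $\sum_{j\in I}x_j=B$. Otherwise $|\delta(I)|\ge\lambda$.

Given $C$ with $C_j\ge q_j$, call $j$ \emph{active} on the interval $(C_j-q_j,C_j)$. On this interval, $3h_j(C_j-t)$ rises from $0$ to $1$ with slope $1+\lambda z_j$, and elsewhere it is constant. So
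\[
\sigma(t):=3t-3\sum_jh_j(C_j-t)
\]
has slope $\delta(I(t))$, where $I(t)$ is the set of active jobs. The vector $C$ is attainable if and only if $\sigma\ge0$. Since $\int_0^\infty(1-3h_j(C_j-t))\,dt=C_j-q_j/2$ and the integrand is nonnegative,
\begin{equation}\label{eq:area}
\sum_jC_j\ge\frac12\sum_jq_j+\int_0^r(3r-3t+\sigma(t))\,dt=V+\int_0^r\sigma(t)\,dt,
\end{equation}
where $V:=\frac12\sum_jq_j+\frac32r^2$.

\begin{claim}
For a yes-instance, $\OPT\le V+\lambda/(48n)$.
\end{claim}
\begin{claimproof}
Put $C_j:=i-1+q_j$ for each job $j$ in the $i$-th triple. This triple contributes at most $3\min\{1,(t-i+1)^+\}$ to $3\sum_jh_j(C_j-t)$. Summing over $i$ gives $\sigma\ge0$. The cost is $\frac32r(r-1)+\sum_jq_j=V+\frac12\sum_j(q_j-1)$. As $q_j\le1-\lambda z_j+2\lambda^2B^2$, this is at most $V+n\lambda^2B^2=V+\lambda/(48n)$.
\end{claimproof}

\begin{claim}
For a no-instance, $\OPT\ge V+\lambda/(24n)$.
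\end{claim}
\begin{claimproof}
Let $C$ be attainable. For $t\in(0,1)$, consider the sets $I(t),I(t+1),\dots,I(t+r-1)$. If job $j$ lies in two of them, then $t$ is congruent modulo $1$ to a point of $(C_j-q_j,C_j-1)$. That interval has length $(q_j-1)^+\le2\lambda B$. So the $t\in(0,1)$ for which the $r$ sets are pairwise disjoint have measure at least $1-2n\lambda B\ge\frac12$.

For such a $t$, one of the sets has $\delta\ne0$, since otherwise they would form a solution of \textsc{3-Partition}. Hence $Y:=\{s\in[0,r]:\delta(I(s))\ne0\}$ has measure at least $\frac12$. Up to finitely many points, $Y$ consists of at most $2n+1\le3n$ intervals on which $I(s)$ is constant. On such an interval, say of length $y$, the function $\sigma$ is nonnegative and linear, with slope at least $\lambda$ in absolute value. Its integral there is at least $\lambda y^2/2$. By the Cauchy--Schwarz inequality,
\[
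\int_0^r\sigma(t)\,dt\ge\frac\lambda2\cdot\frac{(1/2)^2}{3n}=\frac{\lambda}{24n}.
\]
Now apply \eqref{eq:area}.
\end{claimproof}

The lemma follows with $\Delta=\lambda/(48n)$ and $U=V+\Delta$.
\end{proof}

When only the thresholds differ, all $\rho_j$ are equal, and we need another construction. We make the common value $\rho$ very small. Jobs then run almost one after the other, but each job needs a little processing well before its turn. The amount encodes a number $x_j$.

\begin{proof}[Proof of Lemma~\ref{lem:thr}]
Let $n:=4r+3$, $\rho:=1/(16n^5B)$, $\alpha_j=-\rho$ and $\beta_j=1-\rho$. We specify job $j$ by $p_j$ and a number $\ell_j\ge0$, and give it the threshold $\theta_j:=p_j-\rho\ell_j$. Then
\[
q_j=\max\{p_j,\ell_j\},\qquad h_j(x)=\max\{0,\;p_j-x,\;\rho(\ell_j-x)\}\quad(x\ge0).
\]
There are three kinds of jobs, listed below. The last column gives a nominal value $\bar\ell_j\le\ell_j$ for use in the analysis, and $\gamma_i:=13+7i(r-i)$.
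\[
\begin{array}{l|ccc}
&p_j&\ell_j&\bar\ell_j\\\hline
\text{three \emph{starters}}&2&0&0\\
\text{\emph{item} }j=1,\dots,3r&2&8+x_j/B&8+x_j/B\\
\text{\emph{marker} }i=1,\dots,r&1&7i+\rho\gamma_i&7i
\end{array}
\]
Every $\ell_j$ is less than $2n$, so all thresholds are positive. Starters and items are called \emph{long}.

For an order of the jobs, let $P_j$ again be the total processing time up to and including $j$. An order is \emph{canonical} if it consists of the starters, followed for $i=1,\dots,r$ by marker $i$ and then a triple of items. In a canonical order, marker $i$ has $P_j=7i$, and the $i$-th triple has values $7i+2$, $7i+4$, $7i+6$. Let $V$ be the common value of $\sum_jP_j$ for canonical orders.

\begin{claim}\label{cl:canon}
For an order that is not canonical, $\sum_j\max\{P_j,\bar\ell_j\}\ge V+1$.
\end{claim}
\begin{claimproof}
Suppose that the $i$-th marker to appear is preceded by $n_i$ long jobs, so that it has $P_j=2n_i+i$. Moving a marker behind the long job that follows it increases $\sum_jP_j$ by $1$. Hence $\sum_jP_j=V+\sum_i(n_i-3i)$. By convexity, the sum of $(\bar\ell_j-P_j)^+$ over the markers is smallest when they occupy their positions in the order $1,\dots,r$. It is therefore at least $2\sum_i(3i-n_i)^+$. Thus
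\[
\sum_j\max\{P_j,\bar\ell_j\}\ge V+\sum_i|n_i-3i|,
\]
and we may assume that $n_i=3i$ for all $i$. Then $\sum_jP_j=V$. As the order is not canonical, either some marker has $\bar\ell_j-P_j\ge7$, or some item is among the first three jobs and has $\bar\ell_j-P_j\ge2$.
\end{claimproof}

For a canonical order, let $X_i$ be the sum of the $x_j$ in the $i$-th triple. If job $l$ comes after job $j$, put $y_{jl}:=(\bar\ell_l-P_l+P_j)^+$, and let $\Gamma_j:=\sum_{l\text{ after }j}y_{jl}$.

\begin{claim}\label{cl:gamma}
In a canonical order, marker $i$ has $\Gamma_j=\gamma_i+(X_i-B)/B$. The sum $E:=\sum_j\Gamma_j$ is the same for all canonical orders, and $\gamma_i\le E\le2n^3$ for all $i$.
\end{claim}
\begin{claimproof}
Items have $8<\bar\ell_l<9$. So the only items that contribute to marker $i$ are those of the $i$-th triple, and they contribute $24+X_i/B-(2+4+6)$. Each of the $r-i$ later markers contributes $7i$. This proves the formula, and shows that the markers have total $\sum_i\gamma_i$.

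Next let $j$ be long and let $l$ be an item. The distances $P_l-P_j$ below $9$ are $3,5,7$ if $l$ is first in its triple, $2,5,7$ if it is second, and $2,4,7$ if it is third. So the items contribute $3\sum_{l\text{ item}}\bar\ell_l-42r$ to the long jobs in total. The contribution of the markers to the long jobs does not depend on the canonical order either, and starters contribute nothing. Finally, $E$ is a sum of at most $n^2$ terms, each at most $2n$.
\end{claimproof}

Put $\kappa:=2n\rho^2E$. By the choice of $\rho$, we have $2\rho E<1$ and $n\kappa\le\rho/(4B)$.

\begin{claim}
For a yes-instance, $\OPT\le V+\rho E+\rho/(4B)$.
\end{claim}
\begin{claimproof}
Take a canonical order with all $X_i=B$, and put $C_j:=P_j+\rho\Gamma_j+\kappa$. These values increase along the order, and their sum is $V+\rho E+n\kappa$. We verify \eqref{eq:char}. We have $C_j\ge q_j$ for all jobs; for the markers this follows from Claim~\ref{cl:gamma}. It remains to show that
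\begin{equation}\label{eq:tail}
h_l(C_l-C_j)\le\rho y_{jl}+2\rho^2E\qquad\text{for $l$ after $j$},
\end{equation}
since then $\sum_{l\in J}h_l(C_l-C_j)\le P_j+\rho\Gamma_j+\kappa=C_j$.

We bound the two nonzero terms in the formula for $h_l$. The term $\rho(\ell_l-C_l+C_j)$ obeys \eqref{eq:tail} because $\ell_l\le\bar\ell_l+\rho E$ and $C_l-C_j\ge P_l-P_j-\rho E$. The term $p_l-C_l+C_j$ is negative unless $l$ directly follows $j$. In that case it equals $\rho(\Gamma_j-\Gamma_l)$. This is at most $\rho y_{jl}$, since $y_{jl'}\le y_{ll'}$ for every $l'$ after $l$.
\end{claimproof}

\begin{claim}
For a no-instance, $\OPT>V+\rho E+\rho/(2B)$.
\end{claim}
\begin{claimproof}
Suppose that $C$ is attainable with $\sum_jC_j\le V+\rho E+\rho/(2B)\le V+2\rho E$. Order the jobs by completion time. By \eqref{eq:char}, $C_j\ge\max\{P_j,\bar\ell_j\}$. So the order is canonical by Claim~\ref{cl:canon}, and $P_j\le C_j\le P_j+2\rho E$ for all $j$. For $l$ after $j$, it follows that $h_l(C_l-C_j)\ge\rho y_{jl}-2\rho^2E$. Hence \eqref{eq:char} gives
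\[
C_j\ge P_j+\rho\Gamma_j-\kappa\qquad\text{for all }j\in J.
\]
Some triple has $X_i\le B-1$. By Claim~\ref{cl:gamma}, marker $i$ then satisfies the stronger bound
\[
C_j\ge q_j=7i+\rho\gamma_i\ge P_j+\rho\Gamma_j+\rho/B.
\]
Adding up, $\sum_jC_j\ge V+\rho E+\rho/B-n\kappa\ge V+\rho E+3\rho/(4B)$, a contradiction.
\end{claimproof}

The lemma follows with $\Delta=\rho/(4B)$ and $U=V+\rho E+\Delta$.
\end{proof}

\section{Discussion and open questions}

We have studied the weighted sum of completion times for jobs with their own heating rates, cooling rates, thresholds and initial temperatures. The problem is polynomial on agreeable instances and strongly NP-hard in general, and it always admits an efficient approximation scheme. All three results rest on Theorem~\ref{thm:char}.

The following questions are not settled by our methods.
\begin{itemize}
\item Theorem~\ref{thm:agree} still solves a linear program. So the remaining question of~\cite{LPSS}, whether $Qm^{sum}$ has a combinatorial algorithm, stays open.
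\item For job-dependent initial temperatures we have proved NP-hardness in the ordinary sense only. Does this case admit a fully polynomial scheme?
\item Our unweighted reductions use many different rates or thresholds. Is $\sum_jC_j$ easy to minimize for cold jobs if only two different triples $(\alpha_j,\beta_j,\theta_j)$ occur?
\end{itemize}

\end{document}
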